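\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}

\title{A Short Proof of the Linearization Error Bound for\\ Discretized Natural Gas Dynamics in Pipeline Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the bound of Baker, Shivakumar, Armbruster, Platte, and Zlotnik on the error between a lumped element gas network model and its linearization. As in their theorem, supply densities and compressor ratios are constant, and the nonlinear solution stays within a fraction $\kappa<1$ of a positive nominal state. The remainder of the linearized friction term is a perfect square divided by the density, so the triangle inequality and variation of constants give the result. The coefficient obtained is at most half of the original one, and it is attained in the short-time limit for suitable nominal states. The same argument covers time-varying deviations.
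\end{abstract}

\section{Introduction}

Gas transmission pipelines serve loads that change throughout the day, and their compressors must be scheduled accordingly. Model-predictive and optimal control methods compute such schedules from discretized flow equations \cite{marques,zlotnik}, in which turbulent friction is a main source of nonlinearity. The friction term is therefore often linearized, by freezing the gas speed \cite{hennings} or by passing to a tangent plane \cite{raheli}. A controller built in this way is reliable only while the linear and nonlinear solutions remain close.

Baker, Shivakumar, Armbruster, Platte, and Zlotnik \cite{baker} quantify this closeness for a lumped element network model with constant supply densities and compressor ratios. Their main error estimate \cite[Theorem~2]{baker} concerns a nominal state with positive densities and fluxes whose state matrix $\overline A$ is Hurwitz, meaning that its spectrum lies in the open left half-plane. If every component of the nonlinear solution stays within a sufficiently small fraction $\kappa$ of its nominal value, then the error $\bm e$ between the two solutions satisfies
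\begin{equation}\label{eq:original}
\|\bm e(t)\|\le\left(\frac{a\kappa^2}{(1-\kappa)^2}+\frac{b\kappa^2}{1-\kappa}\right)\int_0^t\|e^{\overline A\tau}\|\,d\tau
\end{equation}
for some $a,b>0$, on a finite or infinite horizon. Their proof uses the mean value theorem to introduce a second Jacobian at an unknown intermediate state. It then estimates the change in the density block and in the flux block separately, and inserts both estimates into the variation of constants formula. General methods for bounding linearization errors work in a similar way, with Taylor's theorem and an enclosure of the Hessian over a box of states \cite{fang}.

This paper removes the intermediate state and all estimates of derivatives. They are replaced by the identity
\begin{equation}\label{eq:square}
\frac{\varphi^2}{\rho}-\left(2\overline v\varphi-\overline v^2\rho\right)=\frac{(\varphi-\overline v\rho)^2}{\rho},\qquad \rho>0,
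\end{equation}
which is checked by expanding the square. The identity is classical. It gives the relative kinetic energy in the relative entropy method of Dafermos \cite{dafermos} and DiPerna \cite{diperna}, and Lattanzio and Tzavaras use it for gas dynamics with friction \cite[equation~(2.10) and Remark~2.2(c)]{lattanzio}. For pipelines, Raheli, Werner, and Kazempour write the tangent plane in the form subtracted in \eqref{eq:square} and use it as a lower bound for the friction term \cite[equations~(15) and~(19)]{raheli}. The variation of constants step is retained from \cite{baker}.

Our contribution is to observe that \eqref{eq:square} proves \eqref{eq:original} in a few lines. In the setting above, the proof applies to every $\kappa\in[0,1)$ and shows that the term containing $a$ can be deleted. It also gives a convolution bound when the allowed deviation is a function of time. For Hurwitz $\overline A$, we deduce the time-varying estimate of \cite[Theorem~3]{baker} with a constant that depends on that function, and we show that this dependence cannot be removed in general.

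Section~\ref{sec:network} recalls the network model, and Section~\ref{sec:linear} recalls its linearization. The error bounds are proved in Section~\ref{sec:error}. Section~\ref{sec:examples}, which those proofs do not use, tests the constants on two examples. Section~\ref{sec:conclusions} concludes.

\section{Network Flow Equations}\label{sec:network}

We use the lumped element model of \cite{baker}, which follows \cite{himpe}. The inertia term is retained, as it is in the error analysis of \cite{baker}.

The network is a finite directed graph without self-loops. Its edge set is $\mathcal E$, and its nodes are divided into supply nodes $\mathcal V_s$ and withdrawal nodes $\mathcal V_w$. We write $k:i\mapsto j$ when edge $k$ runs from $i$ to $j$. Every edge ends at a withdrawal node, and every withdrawal node has an incoming edge. Edge $k$ has length $\ell_k>0$, cross-sectional area $\chi_k>0$, and compressor ratio $\mu_k\ge1$. Its friction coefficient is $K_k=\lambda_k/(2D_k)>0$, where $\lambda_k$ is the friction factor and $D_k$ is the diameter. Set $L=\operatorname{diag}(\ell_k)$, $X=\operatorname{diag}(\chi_k)$, and $K=\operatorname{diag}(K_k)$.

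For $k:i\mapsto j$, row $k$ of the weighted incidence matrix contains $-\mu_k$ in column $i$, $1$ in column $j$, and zeros elsewhere. Its supply columns form the matrix $N$, and its withdrawal columns form $M$. Let $Q=\operatorname{sign}(M)$ and let $Q_\ell$ be the positive part of $Q$, so that $(Q_\ell\bm\rho)_k=\bm\rho_j$. Let $\Lambda$ be the diagonal matrix whose entry at $j\in\mathcal V_w$ is the sum of $\chi_k\ell_k$ over the edges entering $j$.

The densities $\bm\rho$ at withdrawal nodes and the inlet mass fluxes $\varphi$ evolve according to
\begin{subequations}\label{eq:nonlinear}
\begin{align}
\dot{\bm\rho}&=\Lambda^{-1}(Q'X\varphi-\bm w),\\
\dot\varphi&=-\sigma^2L^{-1}(M\bm\rho+N\bm s)-K\frac{\varphi\odot|\varphi|}{Q_\ell\bm\rho}.
\end{align}
\end{subequations}
Here $\sigma>0$ is the sound speed and a prime denotes transposition. The product $\odot$, the absolute value, and the quotient act componentwise. The supply densities $\bm s$ and the compressor ratios are held at their constant nominal values throughout, as in \cite[Theorem~2]{baker}. The withdrawals $\bm w(t)$ may be any locally integrable functions, and solutions are understood to be locally absolutely continuous.

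\section{Linear Control System}\label{sec:linear}

Fix a nominal state $(\overline{\bm\rho},\overline\varphi)$ with positive components. It need not be steady. For each edge $k:i\mapsto j$, define the nominal velocity $\overline v_k=\overline\varphi_k/\overline{\bm\rho}_j$. The first-order Taylor polynomial of $\varphi_k|\varphi_k|/\bm\rho_j$ at the nominal state is
\begin{equation}\label{eq:tangent}
\overline v_k^2\overline{\bm\rho}_j+2\overline v_k(\varphi_k-\overline\varphi_k)-\overline v_k^2(\bm\rho_j-\overline{\bm\rho}_j)
=2\overline v_k\varphi_k-\overline v_k^2\bm\rho_j,
\end{equation}
where the constants cancel because $\overline\varphi_k=\overline v_k\overline{\bm\rho}_j$. All other terms of \eqref{eq:nonlinear} are affine in the state. The linearized system is therefore
\begin{equation}\label{eq:linear}
\begin{bmatrix}\dot{\bm\rho}_{\rm lin}\\ \dot\varphi_{\rm lin}\end{bmatrix}
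=\overline A\begin{bmatrix}\bm\rho_{\rm lin}\\ \varphi_{\rm lin}\end{bmatrix}
-\begin{bmatrix}\Lambda^{-1}\bm w\\ \sigma^2L^{-1}N\bm s\end{bmatrix},
\qquad
\overline A=\begin{bmatrix}0&\Lambda^{-1}Q'X\\ \overline\alpha Q_\ell-\sigma^2L^{-1}M&-\overline\beta\end{bmatrix},
\end{equation}
with $\overline\alpha=\operatorname{diag}(K_k\overline v_k^2)$ and $\overline\beta=\operatorname{diag}(2K_k\overline v_k)$. This is the system studied in \cite[Section~7]{baker}, where the three cancelling constants of \eqref{eq:tangent} are displayed in the forcing term.

\section{Error Analysis}\label{sec:error}

Let $(\bm\rho,\varphi)$ and $(\bm\rho_{\rm lin},\varphi_{\rm lin})$ solve \eqref{eq:nonlinear} and \eqref{eq:linear} on $[0,T)$, where $0<T\le\infty$, with the same withdrawals and the same initial state. Their difference is $\bm e=(\bm\rho,\varphi)-(\bm\rho_{\rm lin},\varphi_{\rm lin})$. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and we set
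\[
b_*=4\max_{k:i\mapsto j}\frac{K_k\overline\varphi_k^2}{\overline{\bm\rho}_j}.
\]

\medskip\noindent{\bf Theorem 1} {\it Let the supply densities and compressor ratios be constant, let the nominal state be positive, and let $0\le\kappa<1$. Suppose that, throughout $[0,T)$,
\begin{equation}\label{eq:box}
|\bm\rho_j(t)-\overline{\bm\rho}_j|\le\kappa\overline{\bm\rho}_j\quad(j\in\mathcal V_w),
\qquad
|\varphi_k(t)-\overline\varphi_k|\le\kappa\overline\varphi_k\quad(k\in\mathcal E).
\end{equation}
Then, for every $t\in[0,T)$,}
\begin{equation}\label{eq:bound}
\|\bm e(t)\|\le\frac{b_*\kappa^2}{1-\kappa}\int_0^t\|e^{\overline A\tau}\|\,d\tau.
\end{equation}

\noindent{\bf Proof} For each edge $k:i\mapsto j$, condition \eqref{eq:box} gives $\varphi_k>0$, $\bm\rho_j\ge(1-\kappa)\overline{\bm\rho}_j$, and
\[
|\varphi_k-\overline v_k\bm\rho_j|\le|\varphi_k-\overline\varphi_k|+\overline v_k|\overline{\bm\rho}_j-\bm\rho_j|\le2\kappa\overline\varphi_k.
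\]
The friction term therefore exceeds its linearization by
\begin{equation}\label{eq:remainder}
r_k:=K_k\left(\frac{\varphi_k^2}{\bm\rho_j}-2\overline v_k\varphi_k+\overline v_k^2\bm\rho_j\right)
=K_k\frac{(\varphi_k-\overline v_k\bm\rho_j)^2}{\bm\rho_j}
\in\left[0,\frac{b_*\kappa^2}{1-\kappa}\right].
\end{equation}
Subtracting \eqref{eq:linear} from \eqref{eq:nonlinear} gives $\dot{\bm e}=\overline A\bm e-(0,r)$ with $\bm e(0)=0$, and hence
\begin{equation}\label{eq:duhamel}
\bm e(t)=-\int_0^te^{\overline A(t-\tau)}\begin{bmatrix}0\\ r(\tau)\end{bmatrix}d\tau.
\end{equation}
Taking norms and using \eqref{eq:remainder} gives \eqref{eq:bound}. \hfill$\square$

\medskip
Theorem~1 implies \eqref{eq:original} with $b=b_*$ and any $a>0$, which proves \cite[Theorem~2]{baker} in full. It also implies \eqref{eq:original} with the particular constants found in \cite{baker}, namely $a=4\|\overline\alpha\|\|\overline{\bm\rho}\|$ and $b=2\|\overline\beta\|\|\overline\varphi\|$. Indeed, on every edge,
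\[
4K_k\overline\varphi_k^2/\overline{\bm\rho}_j=4\overline\alpha_{kk}\overline{\bm\rho}_j=2\overline\beta_{kk}\overline\varphi_k,
\]
so $b_*\le\min\{a,b\}$. The coefficient in \eqref{eq:bound} is thus no larger than either of the two terms in \eqref{eq:original}, and so it is at most half of their sum.

Stability plays no part in deriving the inequality, either here or in \cite{baker}. Its role is to keep the integral bounded as $t\to\infty$.

The estimate \eqref{eq:remainder} uses the state at one instant only, so the allowed deviation may also depend on time.

\medskip\noindent{\bf Theorem 2} {\it In the setting of Theorem~1, suppose that \eqref{eq:box} holds with $\kappa$ replaced by a measurable function $\gamma(t)$, where $0\le\gamma(t)\le\gamma_{\max}<1$. Then, for every $t\in[0,T)$,
\begin{equation}\label{eq:convolution}
\|\bm e(t)\|\le\frac{b_*}{1-\gamma_{\max}}\int_0^t\gamma^2(\tau)\|e^{\overline A(t-\tau)}\|\,d\tau.
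\end{equation}
If $\overline A$ is also Hurwitz, then there is a constant $c>0$, depending only on $\overline A$, $b_*$, $\gamma_{\max}$, and the function $\gamma$, such that for every $t\in[0,T)$,}
\begin{equation}\label{eq:unshifted}
\|\bm e(t)\|\le c\int_0^t\gamma^2(\tau)\|e^{\overline A\tau}\|\,d\tau.
\end{equation}

\noindent{\bf Proof} Applying \eqref{eq:remainder} with $\kappa=\gamma(\tau)$ inside \eqref{eq:duhamel} gives \eqref{eq:convolution}.

For the second claim, the function $h(\tau)=\|e^{\overline A\tau}\|$ is continuous and positive, and $H=\int_0^\infty h(\tau)\,d\tau$ is finite. Denote the integrals in \eqref{eq:convolution} and \eqref{eq:unshifted} by $J(t)$ and $I(t)$, respectively. If $\gamma=0$ almost everywhere, then both vanish and any $c$ will do. Otherwise, choose $t_1<T$ with $I(t_1)>0$. Then
\[
J(t)\le\frac{\max_{[0,t_1]}h}{\min_{[0,t_1]}h}\,I(t)\quad\text{for }t\le t_1,
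\qquad
J(t)\le H\le\frac{H}{I(t_1)}\,I(t)\quad\text{for }t\ge t_1.
\]
Thus \eqref{eq:unshifted} follows from \eqref{eq:convolution}. \hfill$\square$

\medskip
Inequality \eqref{eq:unshifted} is the conclusion of \cite[Theorem~3]{baker}. The proof given there uses $e^{\overline A\tau}$ in place of the kernel $e^{\overline A(t-\tau)}$ and arrives at a value of $c$ that depends on $\gamma$ only through $\gamma_{\max}$. Proposition~2 below shows that no such value is valid in general. The convolution bound \eqref{eq:convolution} should therefore be used when an explicit constant is required.

\section{Examples}\label{sec:examples}

The two examples require a positive steady state, and the second also requires a Hurwitz state matrix. A single edge with $\mu=1$ shows that these requirements can be met. Any positive pair $(\varrho,\phi)$ is a steady state for the data $w=\chi\phi$ and $s=\varrho+K\ell\phi^2/(\sigma^2\varrho)$. The state matrix is
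\[
\overline A=\begin{bmatrix}0&1/\ell\\ K\overline v^2-\sigma^2/\ell&-2K\overline v\end{bmatrix}.
\]
When $K\ell\overline v^2<\sigma^2$, it has negative trace and positive determinant, and so it is Hurwitz.

\subsection{Steady Flow with an Offset Nominal State}

The first example shows that the factor $4$ in $b_*$ cannot be lowered for any $\kappa\in(0,1)$.

\medskip\noindent{\bf Proposition 1} {\it Let the nonlinear solution be a positive steady state $(\bm\varrho,\phi)$ under constant withdrawals, and let $0<\kappa<1$. Choose $\overline{\bm\rho}=\bm\varrho/(1-\kappa)$ and $\overline\varphi=\phi/(1+\kappa)$. Then \eqref{eq:box} holds, and the ratio of the two sides of \eqref{eq:bound} tends to $1$ as $t\downarrow0$.}

\medskip\noindent{\bf Proof} We have $\bm\rho_j=(1-\kappa)\overline{\bm\rho}_j$ and $\varphi_k=(1+\kappa)\overline\varphi_k$, so \eqref{eq:box} holds and $\varphi_k-\overline v_k\bm\rho_j=2\kappa\overline\varphi_k$ on every edge. Hence $r$ is constant, with $\|r\|=b_*\kappa^2/(1-\kappa)$. By \eqref{eq:duhamel}, $\|\bm e(t)\|=t\|r\|+o(t)$, while the integral in \eqref{eq:bound} equals $t+o(t)$. \hfill$\square$

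\medskip
This does not imply that \eqref{eq:bound} is tight at large times or for every nominal state.

\subsection{Delayed Change in Load}

The second example shows why the constant in \eqref{eq:unshifted} must be allowed to depend on $\gamma$.

\medskip\noindent{\bf Proposition 2} {\it Suppose that the positive nominal state is steady for the constant withdrawals $\overline{\bm w}$ and that $\overline A$ is Hurwitz. Fix $\gamma_{\max}\in(0,1)$, and start both systems at the nominal state. Then no single constant $c$ makes \eqref{eq:unshifted} valid for all $T$, $\bm w$, and $\gamma$ that satisfy the hypotheses of Theorem~2.}

\medskip\noindent{\bf Proof} First apply constant withdrawals $\widetilde{\bm w}\ne\overline{\bm w}$ from time zero. On some interval $[0,T_0)$, the nonlinear solution exists and satisfies \eqref{eq:box} with $\kappa=\gamma_{\max}$. At time zero, $\dot\varphi=0$ and $\dot{\bm\rho}=\Lambda^{-1}(\overline{\bm w}-\widetilde{\bm w})\ne0$. Choose a node $j$ with $\dot{\bm\rho}_j(0)\ne0$ and an edge $k$ entering it. Then $\varphi_k-\overline v_k\bm\rho_j$ has a nonzero derivative at time zero, so $r_k>0$ for small positive times. Since $\dot{\bm e}=\overline A\bm e-(0,r)$, there is a time $t_0\in(0,T_0)$ with $\varepsilon:=\|\bm e(t_0)\|>0$.

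Now postpone the switch from $\overline{\bm w}$ to $\widetilde{\bm w}$ until time $S$, and let $T=S+T_0$. Both solutions rest at the nominal state until time $S$, so we may take $\gamma=0$ on $[0,S)$ and $\gamma=\gamma_{\max}$ on $[S,T)$. By time invariance, the error at time $S+t_0$ has norm $\varepsilon$. Inequality \eqref{eq:unshifted} would then give
\[
\varepsilon\le c\int_S^\infty\|e^{\overline A\tau}\|\,d\tau,
\]
which fails for large $S$. \hfill$\square$

\section{Conclusions}\label{sec:conclusions}

For positive flows with fixed supply densities and compressor ratios, the linearization error of the lumped element model is exactly the response of the linear system to the remainder \eqref{eq:remainder}. Bounding that remainder gives the main error estimate of \cite{baker} with a smaller coefficient.

In terms of the velocity $v_k=\varphi_k/\bm\rho_j$, the remainder is $K_k\bm\rho_j(v_k-\overline v_k)^2$. Changes in density and flux that preserve the velocity on every edge therefore generate no error. This suggests that an adaptive controller could monitor velocities to decide when to linearize again. Flow reversal and time-varying compression introduce further terms and are not treated here.

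\end{document}
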